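# The GP Marginal Likelihood Tunes Overparameterized Shallow ReLU Networks at Near-Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained neural network defines a Gaussian process (GP) through its Jacobian, and the marginal likelihood of this GP is widely used to choose hyperparameters without validation data. Since the kernel was fitted to the same labels, it is unclear whether this is sound. We prove that it is sound for regression with one-hidden-layer ReLU networks of any width above the sample size, trained to a global minimum. Maximizing the unmodified marginal likelihood over the weight decay and the noise level satisfies an oracle inequality. It therefore attains minimax rates, up to one logarithm, simultaneously on the variation space and on a range of Sobolev classes. The reason is that a network fitting noise in $M$ directions gains $O(M)$ in likelihood but pays order $M\log M$ in its log-determinant. For nonzero targets in the variation space, the GP's average posterior variance also matches the actual squared error up to logarithms.

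## 1 Introduction

Neural networks learn their features, while GPs come with error bars and a marginal likelihood. Khan, Immer, Abedi and Korzepa [7] proposed a way to have both. Their method, DNN2GP, writes the Laplace–Gauss–Newton approximation of a trained network as a GP whose kernel is the tangent kernel at the trained weights. In their experiments, the marginal likelihood of this GP selected nearly the same hyperparameters as the test error did. The criterion goes back to MacKay [8] and is now a standard tool [1, 3, 6].

Neither usual justification explains this success. As a GP marginal likelihood, the criterion uses the labels twice, because the kernel depends on them. As a Laplace approximation, it is applied to a singular model [16] with more parameters than observations. It could conceivably prefer a network that memorizes the noise and then supplies a kernel that explains it.

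We show that this does not happen for overparameterized ReLU networks with one hidden layer. Both layers are trained, no data are held out, and the criterion is not tempered.

- The log-determinant term exceeds the gain from overfitting by a logarithmic factor, uniformly over small weight decays (Theorem 1).
- The selected network satisfies an oracle inequality and adapts to unknown smoothness (Theorem 2).
- On the variation space, the selected GP reports the size of its own error correctly up to logarithms (Theorem 3).

The proofs never compare the criterion with the exact Bayesian evidence. They analyze the spectrum of the learned kernel directly.

### 1.1 Related Work

Immer et al. [6] and Daxberger et al. [3] made the criterion scalable. Antorán et al. [1] and Pal and Rai [11] repair its behavior under incomplete training and rescaling symmetries. These works do not bound the risk of the selected network. Ober et al. [10] show that marginal likelihoods with learned kernels can overfit. Guarantees for marginal-likelihood tuning are known for families of Gaussian priors fixed in advance [14]. Franssen and Szabó [4] obtain rates and coverage for a Bayesian last layer, with the features trained on a separate part of the sample. To our knowledge, even consistency was not known for the Jacobian-based criterion when features are learned on the same data.

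Wide shallow networks with weight decay solve a convex problem [2]. Parhi and Nowak [12] and Yang and Zhou [17] prove near-minimax rates for them when the regularization is set from knowledge of the target class. We obtain the rates of [17] for the network that the marginal likelihood selects.

Three of our tools are borrowed. The Sobolev embedding in Lemma 1 is known [2, 9]. Lemma 2 adapts the multiscale sampling argument of Siegel and Xu [13]. Our upper bound on the number of active units follows the degrees-of-freedom argument for the lasso [15]. We prove the forms that we need. The new ingredient is the spectral lower bound in Lemmas 4 and 5.

## 2 ReLU Networks and the GP Marginal Likelihood

We observe $y_i=f_0(x_i)+\xi_i$ for $i\le N$, where $|f_0|\le b$ and the $\xi_i$ are independent standard Gaussians. The unit variance only fixes the scale and is not used by the method. The inputs are independent of the noise and i.i.d. from a law $P$ on the unit ball of $\mathbb R^d$, with $d\ge2$. The density of $P$ is bounded above, and is bounded away from zero on some cube $Q$. We write $|\cdot|$ for the Euclidean norm, $\tilde x=(x,1)$, and $\mathbf f=(f(x_i))_{i\le N}$.

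The network is $f_w(x)=\sum_{j=1}^W a_j(u_j\cdot\tilde x)_+$, of any width $W>N$. Under the prior $\mathcal N(0,\delta^{-1}I)$ and noise level $\sigma$, its posterior modes depend only on $\lambda=\delta\sigma^2$. They attain

$$F(\lambda)=\min_w\ \tfrac12|y-\mathbf f_w|^2+\tfrac\lambda2|w|^2. \tag{1}$$

Let $J$ be the Jacobian of $\mathbf f_w$ at a minimizer $w$, and let $K_w=JJ^\top$. DNN2GP regresses the outputs $Jw+y-\mathbf f_w$ with kernel matrix $K_w/\delta$. Up to an additive constant, its negative log marginal likelihood is

$$\frac{F(\lambda)}{\sigma^2}+N\log\sigma+\frac12D(\lambda,w),\qquad D(\lambda,w)=\log\det(I+K_w/\lambda). \tag{2}$$

We call $D$ the *Occam term*. Formula (2) follows from the stationarity condition $J^\top(y-\mathbf f_w)=\lambda w$, which holds for suitable ReLU derivatives in $[0,1]$ at the kinks. Our results about (2) hold for every choice of these derivatives in $[0,1]$. The GP predicts with mean $f_w$, and its posterior covariance at the inputs is $\sigma^2K_w(K_w+\lambda I)^{-1}$.

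**Selection rule:** If $d\ge4$, every $\lambda>0$ is admissible, so networks arbitrarily close to interpolation compete. If $d\in\{2,3\}$, we admit $\lambda\ge N^{(d-3)/(2d)}$. A *candidate* is a pair $(\lambda,w)$ with $\lambda$ admissible and $w$ a minimizer of (1).

Take any set of candidates that contains, for each admissible $\lambda\in2^{\mathbb Z}$, a minimizer with the fewest nonzero units. Splitting a unit does not change $K_w$, so this requirement only breaks genuine ties. Let $\sigma$ range over a fixed compact set $\mathcal S\subset(0,\infty)$, which may be a single point and need not contain the true noise level. Let $(\hat\lambda,\hat w,\hat\sigma)$ be any measurable choice that minimizes (2) to within $1$.

**Scales:** For $M>0$ and $\lambda>0$ put

$$\lambda_M=\sqrt N\,M^{-3/(2d)},\qquad B_M=M/\lambda_M,\qquad M(\lambda)=\min\{N,(\sqrt N/\lambda)^{2d/3}\}.$$

As we shall see, $M(\lambda)$ is the number of directions in which weight decay $\lambda$ lets the network fit noise. The variation norm $\|g\|_{\mathcal V}$ is the least total variation of a measure $\nu$ on $\mathbb S^d$ with $g(x)=\int(u\cdot\tilde x)_+\,d\nu(u)$ on the unit ball. The best trade-off between approximation and estimation is

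$$M_*=\min\Big\{N,\ \log N+\inf_g\Big[N\|g-f_0\|_{L^2(P)}^2+\big(N\|g\|_{\mathcal V}^2\big)^{\frac d{2d+3}}\Big]\Big\}.$$

Throughout, $\varepsilon\in(0,1)$ is arbitrary and $N\ge N_0$. The positive constants $c,C,N_0$ depend only on $\varepsilon,d,b,\mathcal S,Q$ and the density bounds. In particular, they do not depend on the width.

## 3 Relating Overfitting to the Occam Term via the Jacobian

Put $G(\lambda)=F(\lambda)-\frac12|\xi|^2$. A negative value measures how much better than the truth the network explains the labels. We show in three steps that the Occam term outweighs this gain. Write $M=M(\lambda)$.

**Step A (The network fits the noise):** At a minimizer, the residual has correlation at most $\lambda$ with every normalized ReLU unit. This forces the network to reproduce the noise on a space spanned by order $M$ smooth bumps.

**Step B (It needs many separated units):** Networks whose mass is concentrated near a few hyperplanes form too small a family to do this. Hence there are order $M$ separated clusters of units, each of mass at least of order $1/\lambda_M$.

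**Step C (Separated units give large eigenvalues):** The derivative of a unit with respect to its bias is a step function. Steps are rougher than ReLUs, so they are much further from linear dependence. They give $K_w$ order $M$ eigenvalues of size at least $\lambda M^{2/d}$, in the averaged sense of Lemma 5.

**Theorem 1.** *With probability at least $1-\varepsilon$, every candidate with $\lambda\le\lambda_{M_*}$ satisfies*

$$G(\lambda)\ge-CM(\lambda),\qquad D(\lambda,w)\ge c\,M(\lambda)\log M(\lambda).$$

*Moreover, let $\lambda_0$ be the power of two in $[\lambda_{M_*},2\lambda_{M_*})$, and let $w_0$ be a minimizer at $\lambda_0$ with the fewest nonzero units. On the same event,*

$$G(\lambda_0)\le CM_*,\qquad D(\lambda_0,w_0)\le CM_*\log M_*.$$

A proof is given in Appendix A.3. The Occam term thus acts as a BIC penalty on the effective dimension $M$, however many parameters the network has.

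**Role of the hidden layer:** The factor $\log M$ comes from the hidden-layer block of the Jacobian. Theorem 2 below holds for every $\mathcal S$, and this is no longer true when that block is dropped.

**Proposition 1.** *Let $d\ge4$ and $f_0=0$. In (2), build $K_w$ from the derivatives with respect to the output weights only. There is a constant $\sigma_1>0$ such that, with $\mathcal S=\{\sigma_1\}$, the selected network has $|\mathbf f_{\hat w}-\mathbf f_0|^2\ge cN$ with probability at least $1-\varepsilon$.*

A proof is given in Appendix A.6.

## 4 Relating the Marginal Likelihood to Test Error via an Oracle Inequality

The actual squared error at the inputs, and the GP's own estimate of it, are

$$\hat R=\frac1N|\mathbf f_{\hat w}-\mathbf f_0|^2,\qquad \hat V=\frac{\hat\sigma^2}N\operatorname{tr}\big[K_{\hat w}(K_{\hat w}+\hat\lambda I)^{-1}\big].$$

Let $\bar f$ be $f_{\hat w}$ clipped to $[-b,b]$.

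**Theorem 2.** *For every $f_0$ with $|f_0|\le b$, with probability at least $1-\varepsilon$,*

$$\hat R+\hat V+\|\bar f-f_0\|_{L^2(P)}^2\ \le\ C\,\frac{M_*\log M_*}N .$$

A proof is given in Appendix A.4. The sum $\hat R+\hat V$ is the posterior expectation of the mean squared error at the inputs. So the whole GP posterior contracts at this rate.

**Variation space:** If $\|f_0\|_{\mathcal V}\le b$, the choice $g=f_0$ gives the rate

$$N^{-\frac{d+3}{2d+3}}\log N .$$

This is minimax up to logarithms, and the exponent exceeds $1/2$ in every dimension. Linear estimators cannot beat $N^{-3/(d+3)}$ on this class [12]. They include the posterior mean of every GP whose kernel is fixed in advance.

**Sobolev classes:** Suppose that $f_0$ extends to a function with $H^\alpha(\mathbb R^d)$ norm at most $b$, where $0<\alpha\le(d+3)/2$. Let $g$ keep its frequencies up to $R=N^{1/(2\alpha+d)}$. Then $\|g-f_0\|_{L^2(P)}\le CR^{-\alpha}$, and Lemma 1 gives $\|g\|_{\mathcal V}\le CR^{(d+3)/2-\alpha}$. Hence $M_*\le CR^d$, and the rate is

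$$N^{-\frac{2\alpha}{2\alpha+d}}\log N .$$

This is the minimax rate up to the logarithm, obtained without knowledge of $\alpha$.

## 5 Accuracy of the GP Uncertainty

Theorem 2 shows that the GP is not too uncertain. The next result shows that, on the variation space, it is not overconfident either.

**Theorem 3.** *Suppose that $\|f_0\|_{\mathcal V}\le b$ and $\|f_0\|_{L^2(P)}\ge1/b$. There is $p=p(d)$ such that, with probability tending to one uniformly over these $f_0$, both $\hat R$ and $\hat V$ lie between*

$$(\log N)^{-p}N^{-\frac{d+3}{2d+3}}\qquad\text{and}\qquad(\log N)^2N^{-\frac{d+3}{2d+3}} .$$

A proof is given in Appendix A.5. Consequently, the ball $\{\mathbf f:|\mathbf f-\mathbf f_{\hat w}|^2\le(\log N)^{p+2}N\hat V\}$ has near-minimax radius and covers $\mathbf f_0$ with probability tending to one.

The lower bound on $\hat R$ also identifies a cost. Even when the target is a single ReLU unit, the selected network converges no faster than the nonparametric rate, up to logarithms.

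## 6 Discussion and Future Work

We have shown that the marginal likelihood of a trained network's GP is a sound tuning criterion, although its kernel has seen the labels. The selected GP inherits the rates of feature learning and, on the variation space, has error bars of the right average size.

Our results cover one hidden layer, Gaussian regression and fixed input dimension, and we have not tracked how the constants depend on $d$. They require retraining for each $\lambda$ and concern global minimizers, which include all local minimizers with a zero unit [5]. They do not cover post-hoc tuning, selection among narrow widths, or pointwise coverage. The main open question is depth. There the convex structure behind Step A is lost, and later layers can mask the step functions of Step C.

## A Proofs

We intersect a bounded number of events of probability at least $1-\varepsilon$, and rescale $\varepsilon$ without comment.

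### A.1 Preliminaries

For $u\in\mathbb S^d$ let $\phi_u=((u\cdot\tilde x_i)_+)_{i\le N}$. On $\mathbb R^N$ define

$$\|g\|=\min\Big\{\sum_l|c_l|:g=\sum_lc_l\phi_{u_l}\Big\},\qquad\|r\|_*=\max_u|\langle r,\phi_u\rangle| .$$

Then $\|\mathbf g\|\le\|g\|_{\mathcal V}$ for every function $g$.

**Lemma 1.** *We have $\|g\|_{\mathcal V}\le C\|g\|_{H^{(d+3)/2}(\mathbb R^d)}$. If $\omega$ is a fixed smooth bump, and the functions $\omega_j=\omega((\cdot-z_j)/\rho_j)$ have disjoint supports and $\rho_j\le1$, then $\|\sum_jc_j\omega_j\|_{\mathcal V}^2\le C\sum_jc_j^2\rho_j^{-3}$.*

*Proof.* Fourier inversion in polar coordinates gives

$$g(x)=\int_{\mathbb S^{d-1}}g_v(v\cdot x)\,dv,\qquad g_v(t)=c_d\int_{\mathbb R}\hat g(sv)|s|^{d-1}e^{ist}\,ds .$$

On $[-1,1]$, the function $g_v(t)$ equals its tangent at $-1$ plus $\int_{-1}^1g_v''(s)(t-s)_+ds$. Hence $\|g\|_{\mathcal V}\le C\int\|g_v\|_{H^2}\,dv$. Plancherel's theorem gives

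$$\int\|g_v\|_{H^2}^2\,dv=C\int|\hat g(k)|^2|k|^{d-1}(1+|k|^2)^2\,dk,$$

which proves the first claim.

By scaling, $\|\omega_j\|^2_{H^{(d+3)/2}}\le C\rho_j^{-3}$. Squared norms of integer order add over disjoint supports. In the Gagliardo seminorm of half-integer order, at most two summands contribute at each pair of points, which costs a factor of two. ∎

**Convex form.** By Lemma 1, $\|\cdot\|$ is almost surely a norm on all of $\mathbb R^N$. We have $\frac12|w|^2\ge\sum_j|a_j||u_j|\ge\|\mathbf f_w\|$. By Carathéodory's theorem, every vector is represented with equality by at most $N+1$ units. So all minimizers of (1) have the same fitted values

$$\hat{\mathbf f}_\lambda=\arg\min_{\mathbf f}\ \tfrac12|y-\mathbf f|^2+\lambda\|\mathbf f\| .$$

Every minimizer is *balanced*, meaning that $a_j^2=|u_j|^2=:m_j$, and it has $\sum_jm_j=\|\hat{\mathbf f}_\lambda\|$. We call $m_j$ the mass of unit $j$ and $\bar u_j=u_j/|u_j|$ its direction. The optimality conditions for the residual $r=y-\hat{\mathbf f}_\lambda$ read

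$$\|r\|_*\le\lambda,\qquad\operatorname{sign}(a_j)\langle r,\phi_{\bar u_j}\rangle=\lambda\quad\text{whenever }m_j>0. \tag{3}$$

**Three properties of the inputs.** Let $Q_1$ and $Q_0$ be the cubes concentric with $Q$ that have $1/3$ and $1/9$ of its side. Partition $Q$ or $Q_0$ into $n$ equal cubes, where $n\le N$ is a power of $2^d$. Each cube has probability at least $2c_1/n$, for a constant $c_1$. Call it *poor* if it contains fewer than $c_1N/n$ inputs. With probability at least $1-\varepsilon$, the following hold.

- **(I1)** $\#\{i:|u\cdot\tilde x_i|\le\rho\}\le CN\rho$ for all $u\in\mathbb S^d$ and all $\rho\ge(\log N)/N$.
- **(I2)** Each of these partitions has at most $Cn\sqrt{n/N}$ poor cubes.
- **(I3)** Some $\mathbf g_0$, depending only on the inputs, has $|\mathbf g_0-\mathbf f_0|^2\le CM_*$ and $\|\mathbf g_0\|\le B_{M_*}$.

For (I1), slabs form a VC class and have probability at most $C\rho$. By the relative VC inequality, with probability $1-1/N$ every count is at most twice its mean plus $C\log N$.

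For (I2), Chebyshev's inequality shows that a cube is poor with probability at most $Cn/N$. Apply Markov's inequality and sum the geometric series in $\sqrt{n/N}$.

For (I3), take $g=0$ if $M_*=N$. Otherwise take a near-minimizer $g$ in the definition of $M_*$ and apply Markov's inequality.

Unless stated otherwise, we now condition on inputs satisfying (I1)–(I3).

**Lemma 2.** *Let $(\log N)/N\le\rho\le1$. Partition $\mathbb S^d$ into the Voronoi cells of a maximal $\rho$-separated set. For the cell with center $z$, let*

$$L_z=\{(1\{z\cdot\tilde x_i>0\}\,v\cdot\tilde x_i)_{i\le N}:v\in\mathbb R^{d+1}\}.$$

*(a) If $u$ lies in this cell, then $\operatorname{dist}(\phi_u,L_z)\le C\sqrt{N\rho^3}$.*

*(b) For $B>0$ and $1\le n\le\rho^{-d}$, there is a set $\mathcal A$ with $\log|\mathcal A|\le Cn\log(e\rho^{-d}/n)$ and the following property. Every $g=\sum_lc_l\phi_{u_l}$ with $\sum_l|c_l|\le B$ is within $CB\sqrt{N\rho^3/n}$ of $\mathcal A+\sum_zL_z$, where the sum runs over the cells containing some $u_l$.*

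*(c) For all $B>0$ and $n\ge1$, the set $\{\|g\|\le B\}$ is covered by $e^{Cn}$ Euclidean balls of radius $CB\sqrt n/B_n$.*

*Proof.* Let $z_j(u)$ be the point nearest to $u$ in a maximal $2^{-j}\rho$-separated set. Put

$$T_j(u)=(1\{z_j(u)\cdot\tilde x_i>0\}\,u\cdot\tilde x_i)_{i\le N}.$$

Then $T_0(u)\in L_{z_0(u)}$ and $T_j(u)\to\phi_u$.

The indicators at levels $j$ and $j-1$ differ only where $|z_j\cdot\tilde x_i|\le C2^{-j}\rho$. By (I1) there are at most $CN\rho$ such indices. Write $u=z_j+(u-z_j)$ and expand the last term in coordinates. This shows that $T_j(u)-T_{j-1}(u)$ lies in the convex hull of a symmetric set $\mathcal D_j$, independent of $u$, with

$$|\mathcal D_j|\le C2^{jd}\rho^{-d},\qquad\max_{v\in\mathcal D_j}|v|\le C2^{-j}\sqrt{N\rho^3}.$$

Summing over $j$ proves (a).

For (b), write $g=g^{(0)}+\sum_{j\ge1}g^{(j)}$, with $g^{(0)}\in\sum_zL_z$ and $g^{(j)}\in B\operatorname{conv}\mathcal D_j$. By Maurey's sampling argument, $g^{(j)}$ is within $CB2^{-j/2}\sqrt{N\rho^3/n}$ of an average of $n_j=\lfloor2^{-j}n\rfloor$ elements of $B\mathcal D_j$. When $n_j=0$, the zero vector satisfies the same bound. Let $\mathcal A$ consist of the sums over $j$ of such averages. Then

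$$\log|\mathcal A|\le\sum_{j:\,n_j\ge1}n_j\log\big(e+e|\mathcal D_j|/n_j\big)\le Cn\log(e\rho^{-d}/n).$$

For (c), put $t_n=CB\sqrt n/B_n$. The set lies within $t_n$ of a union of $e^{Cn}$ affine subspaces of dimension at most $Cn$. This is (b) with $\rho=n^{-1/d}$ when $n\le N$, and is trivial when $n>N$. By the volume bound, the part of the set inside any ball of radius $2t_{n/2}\le Ct_n$ is covered by $e^{Cn}$ balls of radius $2t_n$. Iterate over $n=2,4,\dots$, starting from one ball of radius $2t_1$. ∎

**Lemma 3.** *Let $\bar M(\lambda)=\max\{M_*,M(\lambda)\}$. With probability at least $1-N^{-3}$, we have $|\langle\xi,\mathbf g_0-\mathbf f_0\rangle|\le CM_*$ and, for all $\lambda>0$ and $\mathbf f\in\mathbb R^N$,*

$$\langle\xi,\mathbf f-\mathbf f_0\rangle\le\tfrac14|\mathbf f-\mathbf f_0|^2+\tfrac\lambda2\|\mathbf f\|+C\bar M(\lambda). \tag{4}$$

*Proof.* The first claim is a Gaussian tail bound, since $M_*\ge\log N$.

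Fix an integer $M\in[\log N,N]$. By Lemma 2(c), the set $\{|g|\le\sqrt M,\ \|g\|\le B_M\}$ has metric entropy at most $CM(\sqrt M/t)^{2d/(d+3)}$ at radius $t\le\sqrt M$. Dudley's inequality and Gaussian concentration bound the supremum of $\langle\xi,g\rangle$ over this set by $CM$, outside probability $e^{-5M}$. A union bound and homogeneity give

$$\langle\xi,g\rangle\le C(\sqrt M|g|+\lambda_M\|g\|)$$

for all such $M$ and all $g$.

Replace $M$ by a large multiple of itself, using $|\xi|\le2\sqrt N$ when that multiple exceeds $N$. This yields

$$\langle\xi,g\rangle\le C\sqrt{\min(M,N)}\,|g|+\tfrac12\lambda_M\|g\|\qquad\text{for all real }M\ge\log N .$$

Now take $g=\mathbf f-\mathbf g_0$ and choose $M$ with $\lambda_M=\min(\lambda,\lambda_{M_*})$. Then (4) follows from (I3) and the first claim. ∎

On this event, (4) and a comparison with $\mathbf g_0$ give

$$G(\lambda)\ge\tfrac14|\hat{\mathbf f}_\lambda-\mathbf f_0|^2+\tfrac\lambda2\|\hat{\mathbf f}_\lambda\|-C\bar M(\lambda)\qquad\text{for all }\lambda>0, \tag{5}$$

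$$G(\lambda)\le CM_*\qquad\text{for }\lambda\le2\lambda_{M_*}. \tag{6}$$

### A.2 A Lower Bound on the Spectrum of the Learned Kernel

Call $u\in\mathbb S^d$ *cutting* if the hyperplane $\{x:u\cdot\tilde x=0\}$ meets $Q_1$. We measure the separation of two directions by $\min_\pm|u\pm u'|$.

**Lemma 4.** *Let $u_1,\dots,u_k$ be cutting, with pairwise separation at least $\tau$, where $\tau\le1$. Let $\chi\in[0,1]^{N\times k}$ satisfy $\chi_{ij}=1\{u_j\cdot\tilde x_i>0\}$ whenever $u_j\cdot\tilde x_i\ne0$. There is a constant $C_1$ such that, if*

$$N\ge C_1\tau^{-d}\qquad\text{and}\qquad k\ge C_1\tau^{-3d/2}N^{-1/2},$$

*then at least $k/2$ eigenvalues of $\chi\chi^\top$ are at least $cN\tau$.*

*Proof.* Write the half-spaces as $\{\ell_j>0\}$, where $\ell_j(x)=v_j\cdot x-t_j$ and $|v_j|=1$. Let $\Pi_j=\{\ell_j=0\}$. Define $\Gamma:\mathbb R^k\to L^2(Q)$ by $\Gamma\beta=\sum_j\beta_j1\{\ell_j>0\}$. We first bound $\Gamma$ from below and then pass to the sample.

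Fix a smooth $\omega\ge0$, supported in the interior of $Q$ and equal to one on the double of $Q_1$. Fix a smooth $\zeta$, supported in $(-1,1)$, with $\zeta(0)=1$ and with vanishing moments of orders $0,\dots,d-1$. Let $s$ be a small constant multiple of $\tau$, and put $\gamma_j=\omega\,\zeta(\ell_j/s)$. Let $\Phi:\mathbb R^k\to L^2(Q)$ have columns $-\partial_{v_j}\gamma_j$. By the divergence theorem,

$$(\Phi^*\Gamma)_{jl}=(v_j\cdot v_l)\int_{\Pi_l}\gamma_j .$$

The diagonal entries are at least $c$, because $\Pi_j$ meets $Q_1$.

For $j\ne l$, let $\tau_{jl}$ be the separation, and let $\theta$ be the sine of the angle between $v_j$ and $v_l$. In bounding the integral we may orient the hyperplanes so that $v_j\cdot v_l\ge0$. Then $|v_j-v_l|\le\sqrt2\theta$ and $\tau_{jl}\le C(\theta+|t_j-t_l|)$. For a small constant $c'$, there are two cases.

- If $\theta\le c'\tau_{jl}$, then $|\ell_j|=|\ell_j-\ell_l|\ge c\tau_{jl}>s$ on $\Pi_l\cap Q$. The integral vanishes.
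- Otherwise, integrate out the directions of $\Pi_l$ along which $\ell_j$ is constant. This leaves $\int\bar\omega(t)\zeta(\theta(t-t_0)/s)\,dt$ for some $t_0$, where $|\bar\omega^{(d)}|\le C$. Taylor's formula and the vanishing moments bound it by $C(s/\theta)^{d+1}\le C(s/\tau_{jl})^{d+1}$.

Packing on $\mathbb S^d$ gives $\sum_{l\ne j}\tau_{jl}^{-d-1}\le C\tau^{-d-1}$. The off-diagonal row and column sums are therefore at most $C(s/\tau)^{d+1}$. For $s/\tau$ small enough, we conclude that $|\Phi^*\Gamma\beta|\ge c|\beta|$ for all $\beta$.

Each column of $\Phi$ has squared norm at most $C/\tau$. So at most $k/4$ singular values of $\Phi$ exceed $C'/\sqrt\tau$. Requiring $\Gamma\beta$ to be orthogonal to the corresponding singular vectors, we obtain

$$\|\Gamma\beta\|_{L^2}\ge c_2\sqrt\tau\,|\beta|\quad\text{on a subspace of dimension at least }3k/4. \tag{7}$$

Now partition $Q$ dyadically into $n$ cubes of side $h$, with $h$ comparable to a small constant multiple of $\tau$. Then $n\le C\tau^{-d}$. By (I2) and the hypotheses, at most $k/8$ cubes are poor.

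Define $\Gamma'\beta$ to be constant on each cube. On a poor cube it is the average of $\Gamma\beta$. On any other cube it is the average of $(\chi\beta)_i$ over the inputs in that cube. Column $j$ of $\Gamma-\Gamma'$ is bounded by one and vanishes on the cubes that miss $\Pi_j$. Hence $\|\Gamma-\Gamma'\|_{\rm HS}^2\le Ckh$. For $h/\tau$ small enough, at most $k/8$ singular values of $\Gamma-\Gamma'$ exceed $c_2\sqrt\tau/2$.

Restrict the subspace in (7) to the vectors that are orthogonal to these singular directions and for which $\Gamma'\beta$ vanishes on the poor cubes. The remaining dimension is at least $k/2$. On this subspace, Jensen's inequality in each cube gives

$$|\chi\beta|^2\ge cN\|\Gamma'\beta\|_{L^2}^2\ge cN\tau|\beta|^2 .\qquad∎$$

**Lemma 5.** *There are constants $c_0<1<A$ with the following property. Let $T\ge1$ and $\Theta=AT$. Let $M$ be a power of $2^d$ with $\Theta^{4d}\le M\le c_0N$. With probability at least $1-2e^{-cM}$, every balanced $w$ with*

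$$\|y-\mathbf f_w\|_*\le c_0\lambda_M,\qquad\sum_jm_j\le TB_M \tag{8}$$

*satisfies $|\mathbf f_w-\mathbf f_0|^2\ge cM$ and*

$$\operatorname{tr}\psi(K_w)\ge cM\Theta^{-5d-1}\,\psi\big(c\,\Theta^{-d-3}M^{2/d}\lambda_M\big)$$

*for every nondecreasing concave $\psi$ with $\psi(0)=0$.*

*Proof.* Below, $c$ and $C$ do not depend on $c_0$, $A$ or $T$.

**Step A.** Partition $Q_0$ into $M$ cubes. For small $c_0$, (I2) shows that at least half of them are not poor. Among these, keep $M_1\ge M/(2\cdot3^d)$ cubes whose triples have disjoint interiors. For each, take a smooth bump equal to one on the cube and supported inside its triple.

Let $U\subset\mathbb R^N$ be the span of the sampled bumps. It has dimension $M_1$ and involves only inputs in $Q_1$. An element $g\in U$ with coefficients $\beta$ has $|g|^2\ge c(N/M)|\beta|^2$. So Lemma 1 gives

$$\|g\|\le C\sqrt M\,|g|/\lambda_M\qquad(g\in U). \tag{9}$$

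Let $P_U$ be the orthogonal projection onto $U$. By duality and (8), for small $c_0$,

$$|P_U(y-\mathbf f_w)|\le Cc_0\sqrt M\le\sqrt{M_1}/8. \tag{10}$$

Outside probability $e^{-cM}$ we have $|P_U\xi|\ge\sqrt{M_1}/2$. Together with (10), this gives $|\mathbf f_w-\mathbf f_0|^2\ge cM$.

**Step B.** Put

$$n=M/\Theta,\qquad\rho=M^{-1/d}/\Theta,\qquad\mu=\Theta^{-d-3}/\lambda_M .$$

Since $\rho\ge N^{-5/(4d)}$, Lemma 2 applies at scale $\rho$. Call a cell *heavy* if the cutting units with directions in it have total mass at least $\mu$.

Suppose that $w$ satisfies (8) and has at most $n$ heavy cells. Split $\mathbf f_w$ into three parts.

1. The units that are not cutting sum to an affine function on $Q_1$.
2. For the cutting units in heavy cells, apply Lemma 2(b) with $(\rho,n)$. The error is at most $CTB_M\sqrt{N\rho^3/n}=C\sqrt M/A$.
3. The other cutting units have total mass at most $C\rho^{-d}\mu=CB_M\Theta^{-3}$. Apply Lemma 2(b) with $(n^{-1/d},n)$, using all cells at that scale. The error is at most $C\Theta^{-3}B_M\sqrt n/B_n\le C\sqrt M/A$.

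There are at most $\exp(Cn\log\Theta)$ possible sets of heavy cells. Hence $P_U\mathbf f_w$ lies within $C\sqrt M/A$ of one of $\exp(Cn\log\Theta)$ affine subspaces of $U$. These subspaces have dimension at most $Cn$ and do not depend on the noise. For large $A$, their dimension is at most $M_1/2$, and (10) puts $P_Uy$ within $\sqrt{M_1}/4$ of one of them.

For a fixed affine subspace, Anderson's inequality bounds the probability of this by

$$\Pr\big(\chi^2_{\lceil M_1/2\rceil}\le M_1/16\big)\le e^{-2cM}.$$

Also $Cn\log\Theta\le cM$ for large $A$. So, outside probability $e^{-cM}$, every balanced $w$ satisfying (8) has more than $n$ heavy cells.

**Step C.** Put $\tau=\Theta^4M^{-1/d}\le1$. A greedy choice gives

$$k\ge cn(\rho/\tau)^d=cM\Theta^{-5d-1}$$

heavy cells whose centers have pairwise separation at least $3\tau$. We have $\tau^{-d}=M\Theta^{-4d}$ and $\tau^{-3d/2}N^{-1/2}\le M\Theta^{-6d}$. Since $d\ge2$, both hypotheses of Lemma 4 hold for large $A$.

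From each chosen cell, draw one cutting unit with probability proportional to its mass. Let $\chi$ be the matrix of their ReLU derivatives at the inputs. Lemma 4 applies to every draw.

The Jacobian column for the bias of unit $j$ is $a_j$ times its vector of ReLU derivatives, and $a_j^2=m_j$. Therefore

$$K_w\succeq\mu\,\mathbb E[\chi\chi^\top].$$

The map $K\mapsto\operatorname{tr}\psi(K)$ is monotone and concave on positive semidefinite matrices. So $\operatorname{tr}\psi(K_w)\ge\frac k2\psi(c\mu N\tau)$. Finally, $N=\lambda_M^2M^{3/d}$ gives $\mu N\tau\ge\Theta^{-d-3}M^{2/d}\lambda_M$. ∎

### A.3 Proof of Theorem 1

The bounds on $G$ follow from (5) and (6).

**Lower bound on $D$.** Let $\lambda\le\lambda_{M_*}$ be admissible, and put $M=M(\lambda)\ge\log N$. We claim that

$$\|\hat{\mathbf f}_\lambda\|\le CB_M. \tag{11}$$

If $\lambda\ge\lambda_N$, then $\lambda=\lambda_M$, and (11) follows from (5) and (6).

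If $\lambda<\lambda_N$, then $d\ge4$ by admissibility. Comparison with $\mathbf f=y$ gives $\|\hat{\mathbf f}_\lambda\|\le\|y\|$. Let $\rho_i$ be half the distance from $x_i$ to the nearest other input. By Lemma 1, $\|y\|^2\le C\sum_iy_i^2\rho_i^{-3}$. Without conditioning on the inputs, $\Pr(\rho_i<t)\le CNt^d$. Since $d>3$, this gives $\mathbb E\rho_i^{-3}\le CN^{3/d}$. By Markov's inequality, $\|y\|\le CB_N$ with probability at least $1-\varepsilon$. This proves (11).

Let $M'$ be the largest power of $2^d$ not exceeding $c_0^dM$. Then $M'\le c_0N$ and $\lambda\le c_0\lambda_{M'}$. By (3) and (11), every minimizer satisfies (8) at $M'$, with a constant $T$. Apply Lemma 5 simultaneously to all powers of $2^d$ between $c\log N$ and $c_0N$. The total failure probability tends to zero. Taking $\psi(t)=\log(1+t/\lambda)$, we obtain

$$D(\lambda,w)\ge cM\log(1+cM^{2/d})\ge cM\log M .$$

**Upper bound on $D$.** Let $w_0$ have $k$ nonzero units, and put $g_j=\operatorname{sign}(a_j)\phi_{\bar u_j}$. These vectors are linearly independent. Indeed, a relation $\sum_jt_jg_j=0$ implies $\sum_jt_j=0$ by (3). We could then move the masses along $t$ until one vanishes, without changing the fit or the norm.

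The residual $r$ is the projection of $y$ onto the convex set $\{\|r\|_*\le\lambda_0\}$. Thus $y\mapsto\hat{\mathbf f}_{\lambda_0}$ is $1$-Lipschitz, fixes $0$, and is the gradient of a convex function. By (3), each $g_j$ lies in the normal cone at $r$. Adding a positive multiple of $g_j$ to $y$ therefore leaves $r$ unchanged.

Wherever the derivative of $\hat{\mathbf f}_{\lambda_0}$ exists, it is positive semidefinite and fixes every $g_j$. So its trace is at least $k$. Stein's identity gives

$$\mathbb Ek\le\mathbb E\operatorname{div}\hat{\mathbf f}_{\lambda_0}=\mathbb E\langle\xi,\hat{\mathbf f}_{\lambda_0}-\mathbf f_0\rangle .$$

On the event of Lemma 3, inequalities (4)–(6) bound the last inner product by $CM_*$ and give $\|\hat{\mathbf f}_{\lambda_0}\|\le CB_{M_*}$. The inner product is always at most $|\xi|(|\xi|+2b\sqrt N)$. By Cauchy–Schwarz, the complementary event contributes at most $C$ to the expectation. Hence $k\le CM_*$ with probability at least $1-\varepsilon$.

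Finally, $\operatorname{rank}K_{w_0}\le(d+2)k$ and

$$\operatorname{tr}K_{w_0}/\lambda_0\le2N|w_0|^2/\lambda_0\le CM_*^{1+3/d}.$$

Therefore $D(\lambda_0,w_0)\le CM_*\log M_*$. ∎

### A.4 Proof of Theorem 2

The function $\Psi(t)=\min_{\sigma\in\mathcal S}(t/\sigma^2+N\log\sigma)$ has all its difference quotients in a fixed interval $[c,C]$. Compare the selected triple with $(\lambda_0,w_0)$ and subtract $\Psi(|\xi|^2/2)$. By Theorem 1, for some $\kappa\in[c,C]$,

$$\kappa\,G(\hat\lambda)+\tfrac12D(\hat\lambda,\hat w)\le CM_*\log M_*. \tag{12}$$

If $\hat\lambda\le\lambda_{M_*}$, Theorem 1 bounds the left side below by $cM\log M-CM$, where $M=M(\hat\lambda)\ge M_*\ge\log N$. This forces $M\le CM_*$. So $\bar M(\hat\lambda)\le CM_*$ in all cases. Inserting (5) into (12) now gives

$$|\mathbf f_{\hat w}-\mathbf f_0|^2+\hat\lambda\|\mathbf f_{\hat w}\|+D(\hat\lambda,\hat w)\le CM_*\log M_*. \tag{13}$$

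This bounds $\hat R$. It also bounds $\hat V$, because $t/(1+t)\le\log(1+t)$.

For the test error, put $M'=M_*\log M_*$. We may assume that $M'\le N$, since otherwise clipping gives the claim. Then $M(\hat\lambda)\le CM_*<N$, so $\hat\lambda\ge c\lambda_{M_*}$. By (13),

$$\|f_{\hat w}\|_{\mathcal V}\le\sum_jm_j\le CB_{M'} .$$

Let $\mathcal E$ be the class of functions $\operatorname{clip}(f)-f_0$ with $\|f\|_{\mathcal V}\le CB_{M'}$.

Draw independent inputs $x_1',\dots,x_N'$. With probability at least $1-2/N$, the pooled sample satisfies (I1). This event is invariant under swapping $x_i$ with $x_i'$. Lemma 2 uses only (I1), so on the pooled sample $\mathcal E$ has a $C\sqrt{M'}$-net of size $e^{CM'}$, with entries in $[-2b,2b]$.

Condition on the unordered pairs $\{x_i,x_i'\}$. Hoeffding's inequality for the random swaps and a union bound show that, outside probability $e^{-M'}$, every net point $(e,e')$ satisfies

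$$|e'|^2-|e|^2\le C\sqrt{M'(|e|^2+|e'|^2)} .$$

Hence

$$\sum_ie(x_i')^2\le C\sum_ie(x_i)^2+CM'\qquad\text{for all }e\in\mathcal E .$$

Take $e=\bar f-f_0$. The right side is at most $CM'$ by (13). Given the training data, the left side has mean $N\|e\|^2_{L^2(P)}$ and variance at most $4b^2$ times its mean. Chebyshev's inequality completes the proof. ∎

### A.5 Proof of Theorem 3

Put $m=N^{d/(2d+3)}$, so that $\lambda_m=m$ and $M_*\le Cm$. With probability tending to one, $|\mathbf f_0|^2\ge N/(2b^2)$. Then (13) gives $|\mathbf f_{\hat w}|\ge c\sqrt N$. Since $|\phi_u|\le\sqrt{2N}$, it follows that $\|\mathbf f_{\hat w}\|\ge c$. Combining this with (13) and $\hat\lambda\ge c\lambda_{M_*}$, we get

$$cm\le\hat\lambda\le Cm\log N,\qquad\|\mathbf f_{\hat w}\|\le C\log N .$$

Let $M$ be the largest power of $2^d$ with $c_0\lambda_M\ge Cm\log N$. It is deterministic and of order $m(\log N)^{-2d/3}$. By (3), $\hat w$ satisfies (8) with a deterministic $T$ bounded by a power of $\log N$.

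Apply Lemma 5 with $\psi(t)=t/(t+\hat\lambda)$. Since $\Theta^{-d-3}M^{2/d}\to\infty$, we obtain

$$N\hat R\ge cM,\qquad N\hat V\ge cM\Theta^{-5d-1}.$$

Theorem 2 supplies the upper bounds. One further power of $\log N$ absorbs all constants, and $\varepsilon$ was arbitrary. ∎

### A.6 Proof of Proposition 1

Let $M$ be the largest power of $2^d$ not exceeding $c_0N$, and let $U$ be as in Lemma 5. Take $\lambda\in2^{\mathbb Z}$ comparable to a small constant multiple of $\lambda_M$. With probability tending to one, $|P_U\xi|^2\ge cN$ and $|\xi|^2\le2N$. Comparison with $\mathbf f=P_U\xi$, using (9), gives $G(\lambda)\le-cN$. Comparison with $\mathbf f=0$ gives $\sum_jm_j\le CB_N$.

The output-layer kernel is $\sum_jm_j\phi_{\bar u_j}\phi_{\bar u_j}^\top$. By Lemma 2(a), for each $n\le N$ its trace outside a subspace of dimension $Cn$ is at most $CB_NNn^{-3/d}$. Its total trace is at most $CB_NN$. Its $j$-th largest eigenvalue is therefore at most $C\lambda(N/j)^{1+3/d}$. So its Occam term is at most

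$$\sum_{j\le N}\log\big(1+C(N/j)^{1+3/d}\big)\le CN .$$

None of these constants depends on $\sigma_1$. For small $\sigma_1$, the selected candidate must therefore have $G(\hat\lambda)\le-cN/2$. Hence $\langle\xi,\mathbf f_{\hat w}\rangle\ge cN/2$, and Cauchy–Schwarz gives $|\mathbf f_{\hat w}|^2\ge c'N$. ∎
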